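\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\mathrm{rms}}}

\begin{document}

\title{One Memory Error for Both Stochastic and Compression Noise:\\
A Short Convergence Proof of BROADCAST}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
BROADCAST is a federated learning method that combines SAGA, gradient difference
compression and the geometric median in order to resist Byzantine attacks at a
low communication cost. Zhu and Ling showed that it converges linearly to a
neighborhood of the optimal solution, by balancing the coefficients of a
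three-term Lyapunov function. In this work, we give a short proof of their
theorem with all of its constants. We measure everything that the regular
workers store by a single norm, the memory error. This norm dominates both the
stochastic and the compression noise, and it contracts while the model stands
still. The triangle inequality accounts for the movement of the model, and an
induction on two scalar inequalities finishes the proof. The same argument
applies to every compression ratio, allows a larger step size, and bounds the
asymptotic learning error independently of the compressor.
\end{abstract}

\section{Introduction}

A federated learning system has to keep its messages short, and it has to
survive workers that lie. These demands interfere with each other. Sampling and
compression scatter the messages of the regular workers, and a wider scatter
leaves Byzantine workers more room to shift a robust aggregate. The BROADCAST
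algorithm of Zhu and Ling \cite{zhu} therefore equips each worker with two
memories. A table of past gradients, as in SAGA \cite{saga}, reduces the
stochastic noise. An auxiliary vector, as in DIANA \cite{diana,vrdiana}, reduces
the compression noise.

The main result of \cite{zhu}, Theorem 4 there, is that BROADCAST converges
linearly up to an error caused by data heterogeneity and by the inexact
geometric median. Its proof follows three squared quantities: the distance to the
solution, the distance to the points where the table was evaluated, and the size
of the auxiliary vectors. It rests on four lemmas, two of them imported from
\cite{wu}. The recursions are then added with two free weights, which are tuned
until three coefficient conditions hold together.

In this paper, we treat the two memories as one object and ask how far it is from
the \emph{current local gradients}. The updates of both memories pull toward
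these gradients, so that neither the heterogeneity nor the solution appears in
the resulting recursion. We also leave the norms unsquared, so that errors
simply add. This has the following consequences.
\begin{itemize}
\item We prove the theorem of \cite{zhu} from two short lemmas and one
induction, without Young's inequality or Lyapunov coefficients to balance. The
only optimization result that we quote is a textbook inequality for smooth
strongly convex functions.
\item The restriction that \cite{zhu} places on the compression ratio enters only
in the base case of the induction. Linear convergence for every unbiased
compressor and every initialization thus needs no further argument.
\end{itemize}

\subsection{Related Works}

The closest work is \cite{zhu}, which builds on the analysis of uncompressed
Byzantine-robust SAGA in \cite{wu}. We know of no other proof of its theorem.
Gorbunov et al.\ \cite{marina} point out that the theorem permits almost no
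compression. They and Rammal et al.\ \cite{rammal} avoid this limitation with
different algorithms, which also cover non-convex problems and whose rates we do
not try to match. Those results do not concern the iterates of BROADCAST.

Each of our tools has a precedent. Comparing the auxiliary vector with the
current local gradient is the approach of EF21 \cite{ef21}, which is abstracted
in \cite{3pc} and applied to DIANA in \cite{efbv}. The SAGA table is compared
with the current gradients in \cite{driggs}. Both memories are collected in one
quantity, measured at the solution, in the attacks-free theory of
\cite{unified}. Coupled linear inequalities between unsquared norms are familiar
from gradient tracking \cite{qu,nedic}. Viewing a robust aggregate as an inexact
gradient is the first step in \cite{wu,zhu}, and is developed systematically in
\cite{gaucher}. Finally, our bound on the geometric median is a variant of the
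usual triangle inequality argument \cite{cohen,wu,allouah}. Our contribution is
to combine these ideas through a norm that contracts in one step and an induction
hypothesis that recovers the exact bound of \cite{zhu}.

\section{Problem Formulation}

We keep the notation of \cite{zhu}. The set $\cW$ of $W$ workers consists of a
set $\cR$ of $R$ regular workers and of $B$ Byzantine workers. The goal is to
approach the minimizer $x^*\in\mathbb{R}^p$ of
\[
f(x):=\frac1R\sum_{\omega\in\cR}f_\omega(x),\qquad
f_\omega(x):=\frac1J\sum_{j=1}^J f_{\omega,j}(x).
\]
Throughout, $B<\frac W2$, $\alpha:=\frac BW$, and
$C_\alpha:=\frac{2-2\alpha}{1-2\alpha}=\frac{2R}{R-B}\ge2$. The symbol $E$ denotes
total expectation, and $\rms{X}:=(E\|X\|^2)^{1/2}$ is a norm on random vectors.

\subsection{Compressors and Geometric Median}

\begin{definition}[Unbiased compressor]\label{def:Q}
A random map $\cQ$ on $\mathbb{R}^p$ is an unbiased compressor with ratio
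$\delta\ge0$ if $E\,\cQ(v)=v$ and $E\|\cQ(v)-v\|^2\le\delta\|v\|^2$ for every $v$.
\end{definition}

\begin{definition}[Approximate geometric median]\label{def:gm}
A point $z$ is an $\epsilon$-approximate geometric median of
$\{v_\omega\}_{\omega\in\cW}$ if
$\sum_{\omega\in\cW}\|z-v_\omega\|\le\sum_{\omega\in\cW}\|y-v_\omega\|+\epsilon$
for every $y$.
\end{definition}

\subsection{BROADCAST Algorithm Outline}

Fix $\gamma,\beta>0$ and initial vectors $x^0$ and $h_\omega^0$, and let
$\phi_{\omega,j}^0=x^0$. In iteration $t$, regular worker $\omega$ draws an index
$i=i_\omega^t$, and its variables evolve by
\begin{align*}
g_\omega^t&=\nabla f_{\omega,i}(x^t)-\nabla f_{\omega,i}(\phi_{\omega,i}^t)
 +\frac1J\sum_{j=1}^J\nabla f_{\omega,j}(\phi_{\omega,j}^t),
&\phi_{\omega,j}^{t+1}&=\begin{cases}x^t,&j=i,\\ \phi_{\omega,j}^t,&j\ne i,\end{cases}\\
\hat g_\omega^t&=h_\omega^t+\cQ(g_\omega^t-h_\omega^t),
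&h_\omega^{t+1}&=(1-\beta)h_\omega^t+\beta\hat g_\omega^t.
\end{align*}
Only $\cQ(g_\omega^t-h_\omega^t)$ is transmitted. Given the earlier iterations,
the index is uniform on $\{1,\dots,J\}$. Given the index as well, $\cQ$ satisfies
Definition \ref{def:Q}. For a Byzantine worker, $\hat g_\omega^t$ is arbitrary and
may depend on all the draws made so far, including the current ones. The master
node computes an $\epsilon$-approximate geometric median $z^t$ of
$\{\hat g_\omega^t\}_{\omega\in\cW}$ and sets
\[
x^{t+1}=x^t-\gamma z^t .
\]

\subsection{Assumptions}

\begin{assumption}[Strong convexity and Lipschitz continuous gradients]\label{a1}
The function $f$ is $\mu$-strongly convex with $\mu>0$, and for all $x,y$,
\begin{equation}\label{eq:lip}
\frac1{RJ}\sum_{\omega\in\cR}\sum_{j=1}^J
\|\nabla f_{\omega,j}(x)-\nabla f_{\omega,j}(y)\|^2\le L^2\|x-y\|^2 .
\end{equation}
\end{assumption}

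\begin{assumption}[Bounded outer variation]\label{a2}
For all $x$,
$\frac1R\sum_{\omega\in\cR}\|\nabla f_\omega(x)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}

Condition \eqref{eq:lip} holds when every $\nabla f_{\omega,j}$ is $L$-Lipschitz.
By Jensen's inequality, its right-hand side also bounds
$\frac1R\sum_{\omega\in\cR}\|\nabla f_\omega(x)-\nabla f_\omega(y)\|^2$ and
$\|\nabla f(x)-\nabla f(y)\|^2$. In particular, $\mu\le L$.

\begin{remark}\label{rem:conv}
We make explicit two hypotheses that \cite{zhu} uses tacitly. First, its
Assumption 1 mentions only the Lipschitz constant of $\nabla f$, but its Lemma 3
applies that constant to the sample gradients. Accordingly,
\cite[Table 2]{marina} lists smoothness of the $f_{\omega,j}$ as a hypothesis of
the theorem. Second, its proof equates the initial Lyapunov value with
$\|x^0-x^*\|^2$, which for $\delta>0$ means that $h_\omega^0=0$ on $\cR$.
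Appendix \ref{app:examples} shows that the stated bound is false if either
hypothesis is simply dropped.
\end{remark}

\section{Compression and Stochastic Noise as One Memory Error}

\subsection{Impact of Noise on Geometric Median}

The Byzantine workers enter the analysis only through the following
deterministic inequality. Define
\begin{equation}\label{eq:D}
D:=\frac{R\sigma+\epsilon}{R-B}=\frac{C_\alpha\sigma}{2}+\frac{\epsilon}{W-2B}\ \ge\ \sigma .
\end{equation}

\begin{lemma}[Geometric median of noisy gradients]\label{lem:gm}
Let Assumption \ref{a2} hold, and let $z$ be an $\epsilon$-approximate geometric
median of $\{v_\omega\}_{\omega\in\cW}$. Then for every $x$,
\[
\|z-\nabla f(x)\|\le D+\frac{C_\alpha}{R}\sum_{\omega\in\cR}\|v_\omega-\nabla f_\omega(x)\| .
\]
\end{lemma}

The first term will become the asymptotic learning error. The second is the
noise in the regular messages, which we control next.

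\subsection{Memory Error}

For a random point $y$, we compare the two memories with the gradients at $y$ by
\begin{align*}
S^t(y)&:=\frac1{RJ}\sum_{\omega\in\cR}\sum_{j=1}^J
 E\|\nabla f_{\omega,j}(\phi_{\omega,j}^t)-\nabla f_{\omega,j}(y)\|^2,\\
H^t(y)&:=\frac1R\sum_{\omega\in\cR}E\|h_\omega^t-\nabla f_\omega(y)\|^2,\\
M^t(y)&:=\sqrt{J(1+\delta)S^t(y)+\delta H^t(y)} .
\end{align*}
Thus $M^t(y)$ is a weighted $L^2$ distance between the list of stored vectors and
the list of corresponding gradients at $y$. We call $m_t:=M^t(x^t)$ the
\emph{memory error}. The factor $J$ compensates for the table being refreshed one
entry at a time.

\begin{lemma}[Evolution of memory error]\label{lem:mem}
Let Assumption \ref{a1} hold and $\beta(1+\delta)\le1$. Then
\begin{gather}
V^t:=\frac1R\sum_{\omega\in\cR}E\|\hat g_\omega^t-\nabla f_\omega(x^t)\|^2\le m_t^2,
\label{eq:noise}\\
m_{t+1}\le\Big(1-\frac{\beta}{2J}\Big)m_t+L\sqrt{J(1+2\delta)}\,\rms{x^{t+1}-x^t}.
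\label{eq:mem}
\end{gather}
\end{lemma}

Lemma \ref{lem:mem} involves neither $\sigma$, nor $x^*$, nor the aggregation
rule. It says that the noise becomes small whenever the model moves slowly. Both
lemmas are proved in Appendix \ref{app:noise}.

\section{Theoretical Analysis of BROADCAST}

We can now state the theorem of Zhu and Ling.

\begin{theorem}[Convergence of BROADCAST {\cite[Theorem 4]{zhu}}]\label{thm:main}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $h_\omega^0=0$ on $\cR$ if
$\delta>0$. Suppose that
\[
\delta C_\alpha^2\le\frac{\mu^2}{56L^2},\qquad \beta(1+\delta)\le1,\qquad
\gamma\le\frac{\beta\mu}{4\sqrt{35}\sqrt{1+5\delta}\,J^2L^2C_\alpha}.
\]
Then for all $t\ge0$,
\[
E\|x^t-x^*\|^2\le\Big(1-\frac{\gamma\mu}{2}\Big)^t\Delta_1+\Delta_2,
\]
where
\[
\Delta_1:=\|x^0-x^*\|^2-\Delta_2,\qquad
\Delta_2:=\frac{70}{17\mu^2}\Big(2(1+6\delta)C_\alpha^2\sigma^2
 +\frac{2\epsilon^2}{(W-2B)^2}\Big).
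\]
\end{theorem}

We obtain Theorem \ref{thm:main} by squaring the following bound, which is what
the induction gives directly. The proofs are in Appendix \ref{app:main}.

\begin{theorem}[Convergence for every compression ratio]\label{thm:general}
Let Assumptions \ref{a1} and \ref{a2} hold, and suppose that
\begin{equation}\label{eq:step}
\beta(1+\delta)\le1,\qquad
\gamma\le\frac{\beta\mu}{20\sqrt{1+2\delta}\,J^{3/2}L^2C_\alpha}.
\end{equation}
Choose any $b_0\ge\|x^0-x^*\|$ such that
$C_\alpha m_0\le\frac{\mu b_0}{2}+\frac D4$. Then, with
$\rho:=1-\frac{\gamma\mu}2$, for all $t\ge0$,
\[
\rms{x^t-x^*}\le b_t:=\rho^tb_0+(1-\rho^t)\frac{5D}{2\mu}.
\]
\end{theorem}

A suitable $b_0$ always exists, and the limit $\frac{5D}{2\mu}$ does not depend on
$\delta$ or on the initialization. The table is exact at $t=0$, so
$m_0^2=\delta H^0(x^0)$. If $h_\omega^0=\nabla f_\omega(x^0)$, which costs one
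uncompressed round, then $b_0=\|x^0-x^*\|$ is allowed for every $\delta$.

\begin{remark}
The hypotheses of Theorem \ref{thm:main} force $\delta\le\frac1{224}$, whereas the
rand-$k$ compressor with $k/p=0.1$ in the experiments of \cite{zhu} has
$\delta=9$. Theorem \ref{thm:general} covers this compressor for step sizes that
satisfy \eqref{eq:step}. It also enlarges the admissible step size by a factor of
more than $\sqrt J$.
\end{remark}

\section{Conclusions}

The convergence of BROADCAST comes down to two facts. The geometric median
deviates from the gradient by at most a constant plus a multiple of the memory
error, and the memory error contracts up to the movement of the model. Together
they give the theorem of \cite{zhu} and extend linear convergence to all unbiased
compressors. The proof applies unchanged to any aggregation rule that satisfies
the inequality of Lemma \ref{lem:gm}. We do not claim that the dependence of
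\eqref{eq:step} on $J$ and $L/\mu$ is optimal.

\appendix

\section{Analysis of Geometric Median and Memory Error}\label{app:noise}

\begin{proof}[Proof of Lemma \ref{lem:gm}]
Let $y:=\nabla f(x)$ and $N:=\sum_{\omega\in\cR}\|v_\omega-\nabla f_\omega(x)\|$.
Since $R(z-y)=\sum_{\omega\in\cR}(z-\nabla f_\omega(x))$,
\begin{align*}
R\|z-y\|&\le N+\sum_{\omega\in\cR}\|z-v_\omega\|\\
&\le N+\sum_{\omega\in\cR}\|y-v_\omega\|+B\|z-y\|+\epsilon
\ \le\ 2N+R\sigma+B\|z-y\|+\epsilon .
\end{align*}
The second step is Definition \ref{def:gm}, together with
$\|y-v_\omega\|-\|z-v_\omega\|\le\|z-y\|$ for each Byzantine $\omega$. The third
uses $\sum_{\omega\in\cR}\|y-\nabla f_\omega(x)\|\le R\sigma$, which follows from
Assumption \ref{a2}. Subtract $B\|z-y\|$ and divide by $R-B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mem}]
Write $S:=S^t(x^t)$ and $H:=H^t(x^t)$.

\emph{Noise.} Given the earlier iterations, $g_\omega^t-\nabla f_\omega(x^t)$ is
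the vector $\nabla f_{\omega,i}(x^t)-\nabla f_{\omega,i}(\phi_{\omega,i}^t)$ minus
its mean over $i$. It is therefore centered, and its mean square, averaged over
$\cR$, is at most $S$. By orthogonality, the averaged mean square of
$g_\omega^t-h_\omega^t$ is at most $S+H$. The compression error
$\hat g_\omega^t-g_\omega^t$ is centered given the index as well, so
\begin{equation}\label{eq:V}
V^t\le S+\delta(S+H).
\end{equation}
This implies \eqref{eq:noise}.

\emph{Updating the memories with the model fixed.} Each table entry is refreshed
with probability $\frac1J$, so $S^{t+1}(x^t)=(1-\frac1J)S$. In
\[
h_\omega^{t+1}-\nabla f_\omega(x^t)
=(1-\beta)\big(h_\omega^t-\nabla f_\omega(x^t)\big)
+\beta\big(\hat g_\omega^t-\nabla f_\omega(x^t)\big),
\]
the last term is centered given the earlier iterations. Hence \eqref{eq:V} and
$\beta(1+\delta)\le1$ give
\[
H^{t+1}(x^t)=(1-\beta)^2H+\beta^2V^t\le(1-\beta)H+\beta S .
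\]
Using $\beta(1+\delta)\le1$ once more,
\[
M^{t+1}(x^t)^2\le m_t^2-(1+\delta-\beta\delta)S-\beta\delta H
\le m_t^2-S-\beta\delta H\le\Big(1-\frac\beta J\Big)m_t^2 ,
\]
and therefore $M^{t+1}(x^t)\le(1-\frac\beta{2J})m_t$.

\emph{Moving the model.} The two weights in $M^{t+1}$ sum to
$J(1+\delta)+\delta\le J(1+2\delta)$. By \eqref{eq:lip} and its consequence for
the $\nabla f_\omega$, the lists of gradients at $x^t$ and at $x^{t+1}$ are thus
within weighted $L^2$ distance $L\sqrt{J(1+2\delta)}\rms{x^{t+1}-x^t}$ of each
other. By the triangle inequality, $M^{t+1}(x^{t+1})$ exceeds $M^{t+1}(x^t)$ by at
most this amount, however $x^{t+1}$ depends on the current draws. This proves
\eqref{eq:mem}.
\end{proof}

\section{Analysis of BROADCAST}\label{app:main}

We recall that an exact gradient step contracts: for $0<\gamma\le\frac2{\mu+L}$,
\begin{equation}\label{eq:gd}
\|x-\gamma\nabla f(x)-x^*\|\le(1-\gamma\mu)\|x-x^*\| .
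\end{equation}
Indeed, let $d:=x-x^*$ and $g:=\nabla f(x)$. A $\mu$-strongly convex function with
$L$-Lipschitz gradient satisfies $(\mu+L)\langle g,d\rangle\ge\mu L\|d\|^2+\|g\|^2$
\cite[Theorem 2.1.12]{nesterov}. With $\|g\|\ge\mu\|d\|$, this gives
\[
\|d-\gamma g\|^2\le\Big(1-\frac{2\gamma\mu L}{\mu+L}\Big)\|d\|^2
-\gamma\Big(\frac2{\mu+L}-\gamma\Big)\|g\|^2\le(1-\gamma\mu)^2\|d\|^2 .
\]

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $r_t:=\rms{x^t-x^*}$, $u_t:=C_\alpha m_t$, and $\lambda:=\frac\beta{2J}$. The
step size condition in \eqref{eq:step} reads
\begin{equation}\label{eq:gain}
\gamma C_\alpha L\sqrt{J(1+2\delta)}\le\frac{\lambda\mu}{10L},
\end{equation}
and in particular $\gamma\mu\le\gamma L\le\lambda<1$. Lemma \ref{lem:gm} and
\eqref{eq:noise} give $\rms{z^t-\nabla f(x^t)}\le u_t+D$, and hence
$\rms{x^{t+1}-x^t}\le\gamma(Lr_t+u_t+D)$. Combine the first of these bounds with
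\eqref{eq:gd}, and the second with \eqref{eq:mem}, \eqref{eq:gain} and
$\mu\le L$, to obtain
\begin{align*}
r_{t+1}&\le(1-\gamma\mu)r_t+\gamma(u_t+D),\\
u_{t+1}&\le(1-\lambda)u_t+\tfrac{\lambda}{10}(\mu r_t+u_t+D).
\end{align*}

We show by induction that
\[
r_t\le b_t\qquad\text{and}\qquad u_t\le U_t:=\frac{\mu b_t}2+\frac D4 .
\]
For $t=0$ this is the choice of $b_0$. If it holds at $t$, then
$\mu r_t+u_t+D\le\frac32\mu b_t+\frac54D\le5U_t$, and so
\[
r_{t+1}\le\rho b_t+\tfrac54\gamma D=b_{t+1},\qquad
u_{t+1}\le\big(1-\tfrac\lambda2\big)U_t\le\rho U_t\le U_{t+1}.
\]
The last two steps use $\gamma\mu\le\lambda$ and $\rho b_t\le b_{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition \eqref{eq:step} holds because $4\sqrt{35}>20$. If $\delta=0$, then
$m_0=0$. Otherwise $h_\omega^0=0$, and $C_\alpha\sqrt\delta\le\frac\mu{4L}$ gives
\[
C_\alpha m_0
=C_\alpha\sqrt\delta\,\Big(\frac1R\sum_{\omega\in\cR}\|\nabla f_\omega(x^0)\|^2\Big)^{1/2}
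\le\frac{\mu}{4L}(Lr_0+\sigma)\le\frac{\mu r_0}2+\frac D4 .
\]
So Theorem \ref{thm:general} applies with $b_0=r_0=\|x^0-x^*\|$. By the
Cauchy--Schwarz inequality in \eqref{eq:D} and $\frac{125}{16}<\frac{140}{17}$,
\[
\Big(\frac{5D}{2\mu}\Big)^2
\le\frac{25}{4\mu^2}\cdot\frac54\Big(C_\alpha^2\sigma^2+\frac{\epsilon^2}{(W-2B)^2}\Big)
\le\Delta_2 .
\]
Convexity of the square now yields
$E\|x^t-x^*\|^2\le b_t^2\le\rho^tr_0^2+(1-\rho^t)\Delta_2=\rho^t\Delta_1+\Delta_2$.
\end{proof}

\section{The Two Tacit Hypotheses}\label{app:examples}

The following examples justify Remark \ref{rem:conv} and play no role in the
proofs. Take $W=R=p=1$, $\epsilon=0$, and $f(x)=\frac12|x|^2$. Then $\mu=1$,
$\nabla f$ is $1$-Lipschitz, and $\sigma=\Delta_2=0$, so the bound of Theorem
\ref{thm:main} would imply $E|x^t|^2\le|x^0|^2$. Fix any $\beta$ and $\gamma$ that
are admissible for $L=1$.

\emph{Smoothness of $f$ alone does not suffice.} Let $J=2$, $\delta=0$ and
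$x^0=1$, with sample costs $\frac12(1+K)|x|^2$ and $\frac12(1-K)|x|^2$. After one
step the iterate is $1-\gamma$. After two steps it is $(1-\gamma)^2\pm K\gamma^2$
with a uniform sign, and its mean square exceeds $1$ when $K>\gamma^{-2}$.

\emph{The auxiliary vector cannot be arbitrary.} Let $J=1$, $x^0=0$ and $h^0=1$.
Let $\cQ(v)=(1\pm\sqrt\delta)v$ with a uniform sign, where
$0<\delta\le\frac1{224}$. Then $\hat g^0=\mp\sqrt\delta$, so
$E|x^1|^2=\gamma^2\delta>0=|x^0|^2$. A bound for general $h^0$ must therefore
depend on $h^0$, as Theorem \ref{thm:general} does through $b_0$.

\end{document}
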